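# Self-Consistent Sampling for Kernel Matrix Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast ridge leverage score (RLS) samplers such as SQUEAK estimate the scores from one dictionary and use them to draw the next. We ask whether a dictionary can be drawn from *its own* scores. For a compound Poisson sampler whose random numbers are fixed in advance, we show that exactly one such dictionary exists. Despite the circularity, it is $\varepsilon$-accurate with probability $1-\delta$ and has $O(\varepsilon^{-2}d\log\frac{d}{\varepsilon\delta})$ points, where $d\ge1$ is the effective dimension. The proof rests on an exact conditional law, under which the points lying on the sampling threshold form a determinantal point process.

This dictionary depends only on the random numbers and the *set* of data points, so it is a matrix analogue of the bottom-$k$ sample. It can be recovered by merging summaries of arbitrarily *overlapping* datasets, in any fixed order, within the space bound of SQUEAK. With an extra factor $\log d$ in space, the merges may be chosen by an adversary who knows all the random numbers.

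## 1 Introduction

Kernel methods scale poorly because the kernel matrix of $n$ points has $n^2$ entries. A standard remedy is to replace the data by a small weighted subset, called a dictionary. El Alaoui and Mahoney [1] showed that sampling by RLS gives an accurate dictionary of size nearly linear in the effective dimension.

Exact scores are expensive, so fast methods estimate them from another dictionary. Musco and Musco [2] do so recursively. Calandriello, Lazaric and Valko [3] do so in a single pass (SQUEAK) or along a merge tree (DISQUEAK), and Kyng et al. [4] analyze a similar process in finite dimension. More recent work lowers the space needed for graphs [5] and handles adaptive streams [6].

In these samplers, an old dictionary supplies the scores and fresh randomness draws the new one. This separation makes a martingale analysis possible. It also means that the output depends on the history of the computation, and that a point which arrives twice is counted twice. In particular, DISQUEAK needs disjoint datasets. Zhu [7] observes the same obstacle for graphs with duplicated edges and turns to spanners, which are specific to graphs.

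We ask what happens when the loop is closed.

> *Fix the random numbers once. Is there a dictionary that reproduces itself when the data are sampled with the scores it estimates? If so, is it accurate?*

There is reason for doubt. Every sampling decision now influences every other, so there is no evident martingale. Moreover, in dimension $d$ the score function has about $d^2/2$ parameters, far more than the dictionary has points, so a fixed point might overfit its random numbers.

We answer both questions positively (Sect. 3). The fixed point is unique, and it matches the guarantee of sampling with exact scores up to constants and a $\log(1/\varepsilon)$ term. We then show how to compute it from small summaries of overlapping datasets (Sect. 4). To our knowledge, these are the first summaries of near-linear size that tolerate overlap for spectral approximation of general vectors or kernels. Sect. 5 compares the results with earlier work and states their limits.

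## 2 Background

**Notation.** A dataset $\mathcal D$ is a finite set of points. Points carry identifiers, so distinct points may have equal features. A kernel $\mathcal K$ gives each point a feature vector $\phi_x$, which we may assume is nonzero. We work in the finite-dimensional span of the features. We write $\|\cdot\|$ for the operator norm and $c$ for a sufficiently large universal constant.

**Definition 1.** For $\gamma>0$, the regularized covariance, the RLS and the effective dimension of $\mathcal D$ are
$$C_{\mathcal D}=\gamma I+\sum_{x\in\mathcal D}\phi_x\phi_x^\top,\qquad \tau_{\mathcal D,x}=\phi_x^\top C_{\mathcal D}^{-1}\phi_x,\qquad d_{\mathcal D}=\sum_{x\in\mathcal D}\tau_{\mathcal D,x}.$$

We drop the subscript $\mathcal D$ when it is clear. Enlarging the dataset can only decrease each score and increase $d$ [3].

**Tickets.** Fix an oversampling parameter $q$. Independently for each point $x$, take a Poisson process of rate $q$ on $(0,\infty)$, and call its atoms the *tickets* of $x$. A ticket $a$ has a *priority* $U_a$, which is its position, and an independent *capacity* $Z_a\sim\mathrm{Exp}(1)$. It inherits $\phi_a$ and $\tau_a$ from its point.

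Tickets are generated by a shared random hash function, so a point has the same tickets wherever it appears. The dataset is fixed independently of this function.

Let $\mathcal T(\mathcal D)$ be the set of all tickets of $\mathcal D$, and let $\mathcal T_s(\mathcal D)$ be those with $U_a\le s\tau_{\mathcal D,a}$. The size of $\mathcal T_s(\mathcal D)$ is Poisson with mean $sqd$, so the Chernoff bound gives
$$\mathbb P\big(|\mathcal T_s(\mathcal D)|>2sq(d+1)\big)\le e^{-sq/3}.\tag{1}$$

**Dictionaries.** A dictionary is a finitely supported vector $w\ge0$ indexed by tickets. It defines
$$C_w=\gamma I+\sum_a w_a\phi_a\phi_a^\top,\qquad p_a(w)=\phi_a^\top C_w^{-1}\phi_a .$$
Up to a constant factor, $p_a(w)$ is the RLS estimator of [3]. Computing it needs kernel evaluations only among $a$ and the dictionary.

**Definition 2** ([3])**.** A dictionary $w$ is *$\varepsilon$-accurate* for $\mathcal D$ if $(1-\varepsilon)C\preceq C_w\preceq(1+\varepsilon)C$.

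**Sampling with given scores.** Given scores $p_x$, keep the tickets with $U_a<p_a$ and give them weights $Z_a/(qp_a)$. Each point then has expected total weight one. To describe this sampler when the scores are exact, put
$$u_x=\frac{C^{-1/2}\phi_x}{\sqrt{\tau_x}},\qquad \Psi=\sum_x\tau_xu_xu_x^\top,\qquad X(s)=\frac1q\sum_{a:\,U_a<s\tau_a}Z_au_au_a^\top .$$
The $u_x$ are unit vectors, $0\preceq\Psi\preceq I$, and $\operatorname{Tr}\Psi=d$. The usual guarantee for RLS sampling takes the following form.

**Proposition 1.** *If $0<\eta\le1$ and $qs\eta^2\ge8$, then*
$$\mathbb P\big(\|X(s)-s\Psi\|\ge s\eta\big)\le3d\,e^{-qs\eta^2/6}.$$
*The same holds for the matrix $X^\circ(s)$ obtained by replacing each $Z_a$ by $1$.*

The propositions and lemmas are proved in the appendix.

## 3 Self-Consistent RLS Sampling

We now require the scores used by the sampler to be those estimated from its output. Define the *multiplicity* of a ticket by $\theta_a(w)=q\,w_a\,p_a(w)$. Then $w_a=\theta_a/(qp_a)$, which is the weighting rule of SQUEAK.

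**Definition 3.** A dictionary $w$ supported in a set of tickets $\mathcal R$ is *self-consistent on $\mathcal R$* if every $a\in\mathcal R$ satisfies
$$\begin{cases}\theta_a(w)=Z_a&\text{if }U_a<p_a(w),\\ 0\le\theta_a(w)\le Z_a&\text{if }U_a=p_a(w),\\ \theta_a(w)=0&\text{if }U_a>p_a(w).\end{cases}$$

The middle case lets a ticket on the threshold be used in part. It is needed because adding a ticket lowers its own score.

For one-dimensional features and $\gamma\to0$, the rule takes tickets in increasing order of $U_a/\phi_a^2$ until the multiplicities add up to $q$. This is a weighted bottom-$k$ sample [8, 9]. In higher dimension, the order itself depends on the sample.

**Lemma 1.** *Almost surely, every $\mathcal R\subseteq\mathcal T(\mathcal D)$ has exactly one self-consistent dictionary $w(\mathcal R)$. The matrix $C_{w(\mathcal R)}^{-1}$ is the unique minimizer over $M\succ0$ of*
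$$F(M)=\gamma\operatorname{Tr}M-\log\det M+\frac1q\sum_{a\in\mathcal R}Z_a\max\Big\{0,\ \log\frac{\phi_a^\top M\phi_a}{U_a}\Big\}.$$
*Moreover,*
$$\operatorname{supp}w(\mathcal R)\subseteq\mathcal R'\subseteq\mathcal R\quad\Longrightarrow\quad w(\mathcal R')=w(\mathcal R).\tag{2}$$

We write $w(\mathcal D)$ for $w(\mathcal T(\mathcal D))$. For the rest of this section, $w=w(\mathcal D)$.

To study its accuracy, we condition on the output and ask what randomness remains. Fix $\bar u>\max_x\|\phi_x\|^2/\gamma$. Every score is below $\bar u$, so tickets of larger priority can be discarded. Condition on how many tickets of each point remain, and label them in random order. The $U_a$ are then independent and uniform on $[0,\bar u]$. Let
$$S=\operatorname{supp}w,\qquad B=\{a\in S:\theta_a<Z_a\}.$$
The tickets in $B$ lie exactly on the threshold. Define the $S\times S$ matrices
$$\Theta=\operatorname{Diag}(\theta_a),\qquad H_{ab}=\sqrt{\frac{w_aw_b}{p_ap_b}}\,\big(\phi_a^\top C_w^{-1}\phi_b\big)^2 .$$

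**Lemma 2 (conditional law).**

1. *Given $(w,B)$, the priorities $U_a$ for $a\in S\setminus B$ are independent and uniform on $[0,p_a]$.*
2. *We have $0\preceq H\prec I$. Given $w$, the set $B$ is a determinantal point process:*
$$\mathbb P(B\mid w)\ \propto\ \det\big[\Theta^{-1/2}H(I-H)^{-1}\Theta^{-1/2}\big]_{B,B}.$$
3. *If $t\ge\max\{1,\max_a\theta_a\}$, then $\mathbb P(a\in B\mid w)\le t/q$ for every $a\in S$.*

Thus the fixed point pins only a small expected fraction of its priorities, and the others remain uniform below their thresholds. To use part 3, we need to bound the multiplicities without assuming accuracy.

**Lemma 3.**

1. *For any dictionary $w'$ on $\mathcal T(\mathcal D)$, the tickets with $p_a(w')\ge2\tau_a$ satisfy $\sum_a w'_ap_a(w')\le2d$.*
2. *For $w=w(\mathcal D)$ and $t>0$, we have $\mathbb P(\max_a\theta_a>t)\le4qd/(e^t-1)$.*

**Theorem 1.** *Let $\mathcal D$ be any dataset, $\gamma>0$, $0<\varepsilon,\delta\le1/2$, and*
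$$q\ \ge\ \frac{c}{\varepsilon^2}\log\frac{d+2}{\varepsilon\delta}.$$
*With probability at least $1-\delta$, the self-consistent dictionary $w(\mathcal D)$ is $\varepsilon$-accurate, is supported in $\mathcal T_2(\mathcal D)$, and has at most $4q(d+1)$ tickets.*

**Proof.** Put $t=q\varepsilon^2/1024\ge1$ and $\Psi_w=\sum_aw_a\tau_au_au_a^\top$. Then
$$C^{-1/2}C_wC^{-1/2}=I+\Psi_w-\Psi .$$
Let $E$ be the event that $\|\Psi_w-\Psi\|>\varepsilon$ and $\max_a\theta_a\le t$. This event is determined by $w$. We show that on $E$,
$$\mathbb P\big(\|X(\tfrac12)-\tfrac12\Psi\|\ge\varepsilon/4\ \big|\ w\big)\ge\tfrac12 .\tag{3}$$
In words, if the fixed point is inaccurate, then the sampler with exact scores probably fails on the same tickets.

*Step 1: thinning.* Fix $w$ in $E$. Let $v$ be a unit eigenvector of $\Psi_w-\Psi$ whose eigenvalue has the largest absolute value. Put
$$\Lambda=\max\{2,\|I+\Psi_w-\Psi\|\},\qquad \mu_a=w_a\tau_a\langle u_a,v\rangle^2 .$$
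These are functions of $w$, and $\sum_a\mu_a=v^\top\Psi_wv\le\Lambda$.

Since $C_w\preceq\Lambda C$, we have $p_a\ge\tau_a/\Lambda$ for all $a$. Every ticket with $U_a<\tau_a/\Lambda$ therefore lies in $S\setminus B$ and has $Z_a=\theta_a$. Hence
$$Y:=\Lambda\,v^\top X(1/\Lambda)\,v=\sum_{a\in S\setminus B}\frac{\Lambda\theta_a}{q}\langle u_a,v\rangle^2\,\mathbb I\{U_a<\tau_a/\Lambda\}.$$
Given $(w,B)$, Lemma 2(1) shows that the terms are independent with means $\mu_a$. They lie in $[0,\Lambda t/q]$, so the conditional variance of $Y$ is at most $\Lambda^2t/q$. By Lemma 2(3), $\mathbb E[\sum_{a\in B}\mu_a\mid w]\le\Lambda t/q$. Therefore
$$\mathbb E\big[\,|Y-v^\top\Psi_wv|\ \big|\ w\big]\le\Lambda\big(\sqrt{t/q}+t/q\big)\le\Lambda\varepsilon/16 .$$
By Markov's inequality, with conditional probability at least $1/2$,
$$|Y-v^\top\Psi_wv|\le\Lambda\varepsilon/8.\tag{4}$$

*Step 2: transferring the error.* Assume (4), and put $\psi=v^\top\Psi v\in[0,1]$.

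If $\Lambda=2$, then $Y=2v^\top X(\frac12)v$ and $|Y-\psi|\ge\varepsilon-\varepsilon/4$. This gives the event in (3).

If $\Lambda>2$, the top eigenvalue of $\Psi_w-\Psi$ is $\Lambda-1>1$, while all eigenvalues are at least $-1$. Thus $v^\top\Psi_wv=\Lambda-1+\psi$. Since $X(s)$ increases with $s$,
$$v^\top X(\tfrac12)v\ \ge\ \frac Y\Lambda\ \ge\ 1-\frac{1-\psi}{\Lambda}-\frac\varepsilon8\ \ge\ \frac\psi2+\frac12-\frac\varepsilon8 .$$
This again gives the event in (3).

*Step 3: conclusion.* By (3) and Proposition 1 with $s=1/2$ and $\eta=\varepsilon/2$, we have $\mathbb P(E)\le6de^{-q\varepsilon^2/48}$. Lemma 3(2) and the inequality $t/(e^t-1)\le e^{-t/2}$ now give
$$\mathbb P(w\text{ is not }\varepsilon\text{-accurate})\le6d\,e^{-q\varepsilon^2/48}+\frac{4096\,d}{\varepsilon^2}e^{-q\varepsilon^2/2048}\le\frac\delta2 .$$
If $w$ is accurate, each ticket in its support has $U_a\le p_a\le2\tau_a$. The size bound follows from (1). ∎

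The fixed point can be computed to any precision in polynomial time.

**Proposition 2.** *Let $|\mathcal R|=m$, and let $\rho\ge2$ be such that $U_a$, $Z_a/q$ and $\|\phi_a\|^2/\gamma$ lie in $[1/\rho,\rho]$ for all $a\in\mathcal R$. For $0<\eta\le1$, one can compute weights $\tilde w$ on $\mathcal R$ with*
$$e^{-\eta}C_{w(\mathcal R)}\preceq C_{\tilde w}\preceq e^{\eta}C_{w(\mathcal R)}$$
*using $m^2$ kernel evaluations and $\operatorname{poly}(m,\log\rho,\log(1/\eta))$ real operations.*

## 4 Distributed RLS Sampling with Overlaps

By (2) and Theorem 1, with high probability any subset of $\mathcal T(\mathcal D)$ that contains $\mathcal T_2(\mathcal D)$ determines $w(\mathcal D)$. An algorithm therefore only has to avoid losing these tickets.

### 4.1 Fixed merge graphs

A *merge graph* is a directed acyclic graph. Its sources are labeled by points of $\mathcal D$, with repetitions allowed, and every other node has two inputs. A node may feed any number of later nodes. Let $\mathcal D_v$ be the set of points that reach node $v$, and let $N$ be the number of distinct sets $\mathcal D_v$.

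**Algorithm 1.** At a source labeled $x$, store $\mathcal R_v=\mathcal T_2(\{x\})$. At a node $v$ with inputs $v'$ and $v''$:

1. Form $\mathcal R=\mathcal R_{v'}\cup\mathcal R_{v''}$.
2. Using Proposition 2, compute $\tilde p_a\in[\frac34,\frac54]\cdot p_a(w(\mathcal R))$ for each $a\in\mathcal R$.
3. Store $\mathcal R_v=\{a\in\mathcal R:U_a\le4\tilde p_a\}$.

The output of node $v$ is $w(\mathcal R_v)$.

**Theorem 2.** *Fix a merge graph independently of the tickets. Let $0<\varepsilon,\delta\le1/2$ and $q\ge c\,\varepsilon^{-2}\log\frac{N(d_{\mathcal D}+2)}{\varepsilon\delta}$. With probability at least $1-\delta$, every node $v$ satisfies*
$$w(\mathcal R_v)=w(\mathcal D_v),\qquad |\mathcal R_v|\le20q(d_{\mathcal D_v}+1),$$
*and its output is $\varepsilon$-accurate for $\mathcal D_v$.*

**Proof.** By a union bound, assume that all $N$ sets satisfy the conclusion of Theorem 1 and the size bound in (1) with $s=10$. We prove by induction that
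$$\mathcal T_2(\mathcal D_v)\subseteq\mathcal R_v\subseteq\mathcal T_{10}(\mathcal D_v).$$
Together with (2), this implies the theorem.

The inclusions hold at the sources. At any other node, monotonicity of the RLS gives
$$\mathcal T_2(\mathcal D_v)\subseteq\mathcal T_2(\mathcal D_{v'})\cup\mathcal T_2(\mathcal D_{v''})\subseteq\mathcal R\subseteq\mathcal T(\mathcal D_v).$$
By (2), $w(\mathcal R)=w(\mathcal D_v)$. This dictionary is accurate, so $p_a\in[\frac23,2]\cdot\tau_{\mathcal D_v,a}$. Hence $4\tilde p_a\in[2,10]\cdot\tau_{\mathcal D_v,a}$, which proves both inclusions. ∎

For a merge tree on disjoint data, or a stream of any length with $n$ distinct points, we have $N\le2n$. The size is then that of SQUEAK up to a constant, whenever $d\ge1$ and $\varepsilon\ge1/n$. Only tickets and their points are passed on, so numerical errors do not accumulate.

### 4.2 Adversarial schedules

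A scheduler that inspects the summaries can create subsets of the data that depend on the tickets, and Theorem 1 does not apply to such subsets. We handle this with a more cautious version of the shrink step of SQUEAK. It needs an upper bound $\bar d\ge d_{\mathcal D}$, and uses $\kappa=c\log(\bar d+2)$.

**Algorithm 2.** A state is a set of tickets $\mathcal R$ with thresholds $\pi_a\in[U_a,2]$. It defines working weights $w^\pi_a=1/(q\pi_a)$.

- *Merge.* Take the union of two states, keeping the smaller threshold for a shared ticket. While some ticket has $\pi_a>2\kappa\,p_a(w^\pi)$, halve $\pi_a$, and delete $a$ if now $\pi_a<U_a$.
- *Insert $x$.* Merge in, one at a time, the tickets of $x$ with $U_a\le2$, each with $\pi_a=2$.
- *Output.* Return $w(\mathcal R)$.

Each halving is a rank-one update, and no optimization is needed until the output step.

**Theorem 3.** *Let $0<\varepsilon,\delta\le1/2$ and $q\ge c\,\varepsilon^{-2}\log\frac{\bar d+2}{\varepsilon\delta}$. With probability at least $1-\delta$, the following holds simultaneously for all sequences of merges and insertions of points of $\mathcal D$, starting from empty states.*

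1. *Every state has at most $m=12\kappa q(d_{\mathcal D}+1)$ tickets.*
2. *Every state whose history includes each point of $\mathcal D$ at least once outputs the same $\varepsilon$-accurate dictionary $w(\mathcal D)$.*

**Proof.** All scores $\tau_a$ refer to $\mathcal D$. By Theorem 1, Proposition 1 with $\eta=1$, and (1), with probability at least $1-\delta$ the conclusion of Theorem 1 holds together with
$$X^\circ(2^j)\preceq2^{j+1}I\quad\text{for all }j\ge1,\qquad|\mathcal T_{4\kappa}(\mathcal D)|\le8\kappa q(d+1).$$
The rest of the argument is deterministic. We show by induction that $\pi_a\ge2\tau_a$ at all times, and that every completed merge leaves at most $m$ tickets. Both claims hold for a new single ticket.

*Thresholds.* During a merge there are at most $2m$ tickets, and $\tau_a/\pi_a\le\min\{\frac12,\tau_a/U_a\}$. Let $J=\lceil\log_2(2m/q)\rceil$, and split
$$\Psi_{w^\pi}=\frac1q\sum_a\frac{\tau_a}{\pi_a}u_au_a^\top$$
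according to the ratio $U_a/\tau_a$.

- Ratios below $2$ contribute at most $\frac12X^\circ(2)\preceq2I$.
- For each $2\le j\le J$, ratios in $[2^{j-1},2^j)$ contribute at most $2^{1-j}X^\circ(2^j)\preceq4I$.
- The remaining tickets contribute at most $\frac{2m}{q2^J}I\preceq I$.

Adding the regularizer gives $C_{w^\pi}\preceq4J\,C\preceq\frac\kappa2C$. The last step holds for large $c$, because $J=\lceil\log_2(24\kappa(d+1))\rceil$. Thus $p_a(w^\pi)\ge2\tau_a/\kappa$. A threshold is halved only when it exceeds $2\kappa p_a\ge4\tau_a$, so it remains at least $2\tau_a$.

*Size.* The loop terminates because every $U_a$ is positive. At that time $U_a\le\pi_a\le2\kappa p_a$ for every remaining ticket. A remaining ticket outside $\mathcal T_{4\kappa}(\mathcal D)$ therefore has $p_a>2\tau_a$ and $w^\pi_ap_a\ge1/(2\kappa q)$. By Lemma 3(1), there are at most $4\kappa qd$ such tickets. The total is at most $m$, which completes the induction.

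Since $\pi_a\ge2\tau_a$, no ticket of $\mathcal T_2(\mathcal D)$ is ever deleted. Part 2 now follows from (2). ∎

For example, let the machines of a connected network repeatedly merge their neighbors' states. Once information from every machine has reached every other, all of them output the same dictionary for the union of their data. They need no spanning tree and no record of which points have been counted.

## 5 Discussion

The table gives the number of stored points for constant $\delta$ and $\bar d=\operatorname{poly}(d)$, with $d\ge2$ and constants omitted.

| Method | Points stored | Merges | Overlap allowed | Output independent of order |
|---|---|---|---|---|
| SQUEAK, DISQUEAK [3] | $\varepsilon^{-2}d\log n$ | fixed tree | no | no |
| Theorem 2 | $\varepsilon^{-2}d\log(Nd/\varepsilon)$ | fixed acyclic graph | yes | yes |
| Theorem 3 | $\varepsilon^{-2}d\log d\,\log(d/\varepsilon)$ | adversarial | yes | yes |

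For streams without repetitions in finite dimension, smaller logarithmic factors are known [4, 5]. The adversary of [6] chooses new data in response to past outputs. Ours cannot change the dataset, but it knows all the randomness in advance and controls order, grouping and repetition.

**Threshold sampling.** Bottom-$k$ and priority sampling [8, 9] use the fact that moving a sampled priority below the threshold leaves the threshold unchanged. Ting [10] develops this into a general theory of unbiased and consistent estimation. Lemma 2(1) is a property of the same kind. The new difficulty is that a matrix threshold can pin many priorities, which might dominate some direction. Parts 2 and 3 of Lemma 2 control this. Aggregating scalar statistics over networks with duplicate-insensitive summaries is developed in [11].

**Robust covariance estimation.** The function $F$ is a truncated and regularized form of Tyler's objective [12], and our uniqueness proof is a version of the geodesic convexity argument for such objectives [13]. Operator-norm bounds for Tyler's estimator are known for elliptical distributions, through expansion properties of random frames [14, 15]. Theorem 1 concerns a different estimator and holds for arbitrary data.

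**Limitations and future work.** The output is independent of the merge order, but the stored set of tickets need not be. The polynomial in Proposition 2 has higher degree than the cubic cost of a SQUEAK update, so a faster solver would be useful. We assume a fully random hash function. Finally, Lemma 2 uses the exponential capacities. Lemma 1 also holds when every $Z_a=1$, but we have not proved Theorem 1 in that case.

## A Proof of Proposition 1

We use the inequality $\mathbb E\operatorname{Tr}\exp(\sum_kW_k)\le\operatorname{Tr}\exp(\sum_k\log\mathbb Ee^{W_k})$ for independent symmetric matrices [16], together with the intrinsic dimension argument of [17].

Let $N_x$ be the total capacity, or the number, of the tickets of $x$ with $U_a<s\tau_x$. It is compound Poisson with mean $qs\tau_x$, and its jumps have $k$-th moment at most $k!$. Hence, for $0<\lambda<1$,
$$\log\mathbb Ee^{\pm\lambda(N_x-\mathbb EN_x)}\le g\tau_x,\qquad g=\frac{qs\lambda^2}{1-\lambda}.$$
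Let $W=\sum_x(N_x-\mathbb EN_x)u_xu_x^\top$. Since each $u_xu_x^\top$ is a projection,
$$\mathbb E\operatorname{Tr}\big(\cosh(\lambda W)-I\big)\le\operatorname{Tr}\big(e^{g\Psi}-I\big)\le d\,e^g .$$
Take $\lambda=\eta/4$, so that $g\le qs\eta^2/12$. For $y\ge2$ we have $\cosh y-1\ge e^y/3$. Markov's inequality gives $\mathbb P(\|W\|\ge qs\eta)\le3d\,e^{g-qs\eta^2/4}$, which is the claim. ∎

## B Proof of Lemma 1

*Existence.* Tickets with $U_a>\|\phi_a\|^2/\gamma$ are above their threshold for every dictionary, so we may assume $\mathcal R$ is finite. Put
$$g_a(w)=\max\{U_a-p_a(w),\ \theta_a(w)-Z_a\}.$$
On the box $\prod_a[0,1/U_a]$, consider the continuous map that sends $w$ to the projection of $w-g(w)$ onto the box. By Brouwer's theorem it has a fixed point $w$.

We always have $w_ap_a<1$. So $w_a=1/U_a$ would give $g_a>0$, which is impossible at a fixed point. If $0<w_a<1/U_a$, then $g_a=0$. This says that $U_a\le p_a$ and $\theta_a\le Z_a$, with at least one equality. If $w_a=0$, then $g_a\ge0$, which forces $U_a\ge p_a$. Thus $w$ is self-consistent.

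*Uniqueness of $C_w$.* For $\ell$ in the box $\mathcal Q=\prod_a[0,Z_a/q]$ with finite support, define
$$\mathcal L(M,\ell)=\gamma\operatorname{Tr}M-\log\det M+\sum_a\ell_a\log\frac{\phi_a^\top M\phi_a}{U_a}.$$
Then $F(M)=\max_\ell\mathcal L(M,\ell)$. Let $w$ be self-consistent, and put $M_*=C_w^{-1}$ and $\ell^*_a=w_ap_a$. Definition 3 gives $F(M_*)=\mathcal L(M_*,\ell^*)$.

Write any $M\succ0$ as $M_*^{1/2}e^{\Delta}M_*^{1/2}$ with $\Delta$ symmetric. Jensen's inequality gives
$$\sum_a\ell_a^*\log\frac{\phi_a^\top M\phi_a}{p_a}\ \ge\ \sum_aw_a\,\phi_a^\top M_*^{1/2}\Delta M_*^{1/2}\phi_a=\operatorname{Tr}\big((I-\gamma M_*)\Delta\big).$$
Consequently,
$$F(M)-F(M_*)\ \ge\ \mathcal L(M,\ell^*)-F(M_*)\ \ge\ \gamma\operatorname{Tr}\big(M_*(e^\Delta-I-\Delta)\big).\tag{5}$$
The right side is positive unless $\Delta=0$, so $M_*$ is the unique minimizer of $F$.

*Uniqueness of $w$.* The matrix $M_*$ determines all the $p_a$, and hence all weights of tickets off the threshold. It therefore determines $\sum w_a\phi_a\phi_a^\top$ over the tickets with $U_a=\phi_a^\top M_*\phi_a$.

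Suppose the matrices $\phi_a\phi_a^\top$ of these tickets were linearly dependent. Their priorities would then lie in a proper subspace determined by their features. For each of the countably many finite sets of tickets, this has probability zero. Outside one null event, the weights are therefore unique for every $\mathcal R$ and every choice of capacities.

Finally, under the hypothesis of (2), $w(\mathcal R)$ satisfies Definition 3 on $\mathcal R'$. Uniqueness gives (2). ∎

## C Proof of Lemma 2

*The density.* We change variables from the random numbers to the output, as in the Kac–Rice method. Fix $B\subseteq S$, where we may assume $S\neq\emptyset$. Parametrize dictionaries with support $S$ by $y_a=\log w_a$. Such a dictionary is self-consistent, with $B$ as its set of partly used tickets, exactly when
$$\big((\log U_a)_{a\in B},(\log Z_a)_{a\in S\setminus B}\big)=\Xi(y):=\big((\log p_a)_{a\in B},(\log\theta_a)_{a\in S\setminus B}\big)$$
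and the other random variables satisfy
$$Z_a>\theta_a\ \ (a\in B),\qquad U_a\le p_a\ \ (a\in S\setminus B),\qquad U_a\ge p_a\ \ (a\notin S).\tag{6}$$

The area formula [18] states that, for a smooth map $\Xi:\mathbb R^S\to\mathbb R^S$ and measurable $f\ge0$,
$$\int\sum_{y\in\Xi^{-1}(\xi)}f(y)\,d\xi=\int f(y)\,|\det D\Xi(y)|\,dy .$$
Apply it with the variables in (6) held fixed. By Lemma 1, almost surely at most one preimage satisfies (6).

The density of $\log U_a$ at $\log p_a$ is $p_a/\bar u$, and that of $\log Z_a$ at $\log\theta_a$ is $\theta_ae^{-\theta_a}$. So the joint law of $(y,B)$ and the remaining variables is obtained by restricting the product law of those variables to (6) and multiplying by
$$|\det D\Xi(y)|\prod_{a\in B}\frac{p_a}{\bar u}\prod_{a\in S\setminus B}\theta_ae^{-\theta_a}\,dy .$$
Since (6) is a product set, this proves part 1. Integrating over (6), the density of $(y,B)$ is
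$$\frac{|\det D\Xi(y)|}{\prod_{a\in B}\theta_a}\ \cdot\ \prod_{a\in S}\frac{p_a\theta_ae^{-\theta_a}}{\bar u}\prod_{a\notin S}\Big(1-\frac{p_a}{\bar u}\Big).\tag{7}$$
Only the first factor depends on $B$.

*The Jacobian.* Differentiation gives $\partial\log p_a/\partial y_b=-P_{ab}$, where
$$P_{ab}=\frac{w_b(\phi_a^\top C_w^{-1}\phi_b)^2}{p_a}.$$
Thus $D\Xi=I-I_B-P$, where $I_B$ is the diagonal indicator matrix of $B$.

The matrix $P$ is nonnegative, with row sums $1-\gamma\|C_w^{-1}\phi_a\|^2/p_a<1$. It is similar to $H=\Theta^{1/2}P\Theta^{-1/2}$, which is positive semidefinite by the Schur product theorem. Hence $0\preceq H\prec I$.

Put $L=H(I-H)^{-1}$. Then $(I-I_B-H)(I-H)^{-1}=I-I_B(I+L)$, and this matrix has determinant $(-1)^{|B|}\det L_{B,B}$. Therefore
$$|\det D\Xi|=\det(I-H)\,\det L_{B,B}.$$
Substituting into (7) proves part 2.

*The marginals.* A random set with probabilities proportional to $\det[VV^\top]_{B,B}$ contains $a$ with probability $K_{aa}$, where $K=V(I+V^\top V)^{-1}V^\top$ [19]. Here $V=\Theta^{-1/2}L^{1/2}$. The assumption on $t$ gives $I+V^\top V\succeq(I+L)/t$, so
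$$K\preceq t\,\Theta^{-1/2}L(I+L)^{-1}\Theta^{-1/2}=t\,\Theta^{-1/2}H\Theta^{-1/2}.$$
Since $H_{aa}=w_ap_a=\theta_a/q$, part 3 follows. ∎

## D Proof of Lemma 3

*Part 1.* Let $A=C-\gamma I$. Define $A'=\sum w'_a\phi_a\phi_a^\top$ and $\sigma=\sum w'_ap_a(w')$, where both sums run over the tickets in question. The function $G\mapsto\operatorname{Tr}G(G+\gamma I)^{-1}$ is increasing on positive semidefinite matrices. Hence
$$\begin{aligned}\sigma&\le\operatorname{Tr}A'(A'+\gamma I)^{-1}\le\operatorname{Tr}(A+A')(A+A'+\gamma I)^{-1}\\&\le d+\operatorname{Tr}A'C^{-1}=d+\sum w'_a\tau_a\le d+\sigma/2 .\end{aligned}$$

*Part 2.* A ticket in the support of $w$ with $U_a>2\tau_a$ has $p_a>2\tau_a$. By part 1,
$$\sum_a\theta_a\le2qd+\sum_{a\in\mathcal T_2(\mathcal D)}Z_a,\qquad\text{so}\qquad\mathbb E\sum_a\theta_a\le4qd .$$

Fix a ticket $a$ and condition on everything except $Z_a$. Let $\theta(z)$ be its multiplicity when $Z_a=z$. Suppose that $\theta(z_0)>t$ for some $z_0$. We claim that $\theta(z)\ge\min\{z,t\}$ for all $z$.

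If not, then for some $z$ the ticket is below its capacity, so $U_a\ge p_a$, and its multiplicity is less than $t<z_0$. The dictionary for $z$ is then also self-consistent for $z_0$, which contradicts uniqueness.

It follows that the conditional mean of $\theta_a$ is at least $\mathbb E\min\{Z_a,t\}=1-e^{-t}$. The conditional probability that $\theta_a>t$ is at most $\mathbb P(Z_a>t)=e^{-t}$. If no such $z_0$ exists, that probability is zero. In both cases it is at most the conditional mean divided by $e^t-1$. Taking expectations and summing over tickets proves the claim. ∎

## E Proof of Proposition 2

Scale so that $\gamma=1$, and factor the kernel matrix to obtain features in dimension at most $m$. We use the notation of Appendix B, with $F_*=F(M_*)$. Since $w_a\le1/U_a$, we have $I/\beta\preceq M_*\preceq I$ for $\beta=1+m\rho^2$. Fix small $\zeta,\xi>0$, put $b_a=Z_a/q$, and let $\mathcal Q'=\prod_a[\xi b_a,b_a]$.

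*Inner problem.* Given $\ell\in\mathcal Q'$, we find $M$ with $\mathcal L(M,\ell)\le F_*+\zeta$. Let $C(y)=I+\sum_ae^{y_a}\phi_a\phi_a^\top$ and
$$\mathcal J(M,y)=\operatorname{Tr}\big(MC(y)\big)-\log\det M+\sum_a\ell_a\Big(\log\frac{\ell_a}{U_a}-1-y_a\Big).$$
The minimum over $y$ is $\mathcal L(M,\ell)$, attained at $e^{y_a}=\ell_a/\phi_a^\top M\phi_a$. The minimum over $M$ is attained at $C(y)^{-1}$. Its value $G(y)$ is $\log\det C(y)$ plus an affine function. By the Cauchy–Binet formula, $\det C(y)$ is a nonnegative combination of exponentials of linear forms, so $G$ is convex.

The point $y^\circ_a=\log(\ell_a/\phi_a^\top M_*\phi_a)$ lies in the box $[\log(\xi/\rho^2),\log(\rho^2\beta)]^m$, and $G(y^\circ)\le\mathcal L(M_*,\ell)\le F_*$. The partial derivatives of $G$ are bounded by $1+\rho$. The ellipsoid method [20] therefore finds $y$ in this box with $G(y)\le F_*+\zeta$, in time polynomial in $m$ and $\log(\rho/(\zeta\xi))$. Return $M=C(y)^{-1}$, which satisfies $\mathcal L(M,\ell)\le G(y)$.

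For every matrix returned in this way, the affine function $\mathcal L(M,\cdot)$ varies over $\mathcal Q$ by at most some $\nu=O(m\rho\log(m\rho))$ that does not depend on $\xi$. Set $\xi=\zeta/(2\nu)$.

*Outer problem.* Run the ellipsoid method in $\ell$, starting from the smallest ellipsoid containing $\mathcal Q$. At a center outside $\mathcal Q'$, cut with a violated facet. At a center $\ell_j\in\mathcal Q'$, compute $M_j$ as above and keep the half-space $\mathcal L(M_j,\ell)\ge\mathcal L(M_j,\ell_j)$. Stop early if $\mathcal L(M_j,\cdot)$ is constant. Otherwise, after $k=O(m^2\log(m/\xi))$ steps the volume is below $\xi^m\operatorname{vol}(\mathcal Q)$.

We claim that $\min_j\mathcal L(M_j,\ell)\le F_*+2\zeta$ for every $\ell\in\mathcal Q$. This is clear after an early stop. If it failed for some $\ell$, all the functions $\mathcal L(M_j,\cdot)$ would exceed $F_*+\zeta$ on the set $(1-2\xi)\ell+\xi b+\xi\mathcal Q\subseteq\mathcal Q'$. This set would survive every cut, contradicting the volume bound.

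As in [21], we finish by duality. By the minimax theorem, solving a linear program to accuracy $\zeta$ gives a probability vector $\lambda$ with
$$\sum_j\lambda_j\mathcal L(M_j,\ell)\le F_*+3\zeta\qquad\text{for all }\ell\in\mathcal Q.$$
By (5), $\mathcal L(M_j,\ell^*)\ge F_*$ for each $j$. So the index with the largest $\lambda_j$ satisfies $\mathcal L(M_j,\ell^*)\le F_*+3k\zeta$. Applying (5) to $M_j$, every eigenvalue $h$ of the corresponding $\Delta$ satisfies $e^h-1-h\le3k\zeta\beta$.

Choose $\zeta$ with $9k\zeta\beta<\eta^2$, which is possible because $k$ grows only logarithmically in $1/\zeta$. Then $|h|\le\eta$, and the weights $e^{y_a}$ that produced $M_j$ are the required $\tilde w$. ∎
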